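# A Short Proof of the Sample-Efficient ε-BIC-to-BIC Reduction for Independent Items

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller faces $n$ bidders with Lipschitz valuations over $m$ independent items. She can sample their types, and she can query a mechanism that is ε-Bayesian incentive compatible (ε-BIC). Maheshwari, Weinberg, and Xue [MWX26] proved that $\mathrm{poly}(n,m,1/\varepsilon)$ samples suffice to make this mechanism exactly BIC while losing $O(n\sqrt\varepsilon)$ revenue. We give a short, self-contained proof of their theorem, including the case where the input mechanism was designed for a different prior. The proof uses no replicas, no matching combinatorics, and no failure events. Its main step is a birthday bound, which turns a guarantee that holds in expectation for every product distribution into an unbiased estimator that is bounded on every sample. As a by-product, the number of samples does not depend on $n$.

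## 1 Introduction

Selling several items to several bidders is a central problem in algorithmic mechanism design, and a seller usually knows the bidders' prior only through data. Some loss of revenue is then unavoidable. It is less clear whether truthfulness must suffer too, because Bayesian incentive compatibility is itself defined in terms of the unknown prior.

**Sample-Efficient ε-BIC-to-BIC Reductions.** For independent items, [GW18] learn a near-optimal ε-BIC auction from polynomially many samples, and ask whether the incentive error can be removed at polynomial cost. The general reduction of [COVZ19] removes it using a number of samples exponential in $m$. The question was settled in [MWX26], whose proof is the only one we know of.

**Key Conceptual Challenge.** In these reductions each bidder buys a *surrogate* type, which plays the input mechanism for her. The value of a surrogate depends on how the other bidders' surrogates are distributed, so that distribution must be exactly as advertised. Prices learned from samples achieve this only approximately, and on unlucky samples they miss badly. [MWX26] detect unlucky samples and contain their effect. We show that unlucky samples can simply be averaged over.

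### 1.1 Main Result 1: Polynomial Sample Complexity

**Main Result 1** (Informal, see Theorem 6.5)**.** For Lipschitz valuations over independent items, $\tilde O((m/\varepsilon)^{15})$ samples from the prior $D$ suffice to turn an individually rational ε-BIC mechanism $\mathcal M'$ into an individually rational, exactly BIC mechanism $\mathcal M$ with
$$\mathrm{Rev}(\mathcal M;D)\ge \mathrm{Rev}(\mathcal M';D)-O(n\sqrt\varepsilon).$$

The formal statement recovers [MWX26, Theorem 6.1], where $\mathcal M'$ may be designed for another prior $D'$. We bound the extra loss by the ordinary Wasserstein distance, which is at most the product-restricted distance used there, and the seller need not know it. The statement in [MWX26] omits a constant factor on this extra loss. Remark 6.6 shows that some factor is necessary, and that ours is the one their proof gives. Their extensions to unbounded payments and ex-post individual rationality also follow (Theorem 6.7).

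**Remark: Computational Complexity.** As in [MWX26], the theorem bounds only samples, and the reduction is not computationally efficient. Our main mechanism makes finitely many queries almost surely, but we do not bound their expected number. The variant in Theorem 6.7(ii) makes a fixed, exponential number of queries.

### 1.2 Main Result 2: Exact Correction

The step that shortens the proof has nothing to do with incentives.

**Main Result 2** (Informal, see Theorem 5.1)**.** Suppose a procedure reads $r$ samples from a product distribution on $[0,1]^m$ and outputs one of $S$ labels. Suppose that, for every product distribution, each label has probability at most $(1+O(\varepsilon))/S$. Then the output can be made exactly uniform by running a second procedure in its place with probability $O(\varepsilon)$. The second procedure reads $O(mr^2/\varepsilon)$ samples, however large $S$ is.

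### 1.3 Related Work

**Black-box reductions in Bayesian mechanism design.** This line of work begins with [HL10]. Selling surrogates at market-clearing prices comes from [HKM11, BH11], and discounting payments to protect revenue in such reductions comes from [DW12, RW15]. Entropy regularization and Bernoulli factories were brought to the problem by [DHKN17], and dummy surrogates by [COVZ19]. We use all of these ideas.

We also keep four ideas of [MWX26]:

- forming surrogates, and computing their values, from products of empirical marginals;
- training prices without the bidder's report;
- using the stability of the softmax under rounding;
- excluding each bidder with a small probability to create slack.

We use none of their lemmas.

**Exact sampling.** Mixing an approximate sampler with a residual distribution is a known route to exact sampling. See [GLMP24], where the residual can be computed. Here it depends on an unknown prior, and we estimate it by a U-statistic [Hoe48]. Comparing sampling with and without replacement is classical [Fre77], and applying a learner's guarantee to an empirical distribution is familiar in learning theory (e.g., [DP26, Lemma 3.7]). Theorem 5.1 combines these ideas.

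Lemma 4.4 is the Bernoulli factory argument of [KO94], developed for several coins in [PS22]. Lemma 4.1(b) uses an averaging argument from [Hoe63] and plays the role of the concentration bound of [BBP17, DHP16].

### 1.4 Roadmap

Section 2 fixes the model and Section 3 explains the approach. Section 4 states four standard tools, which are proved in Section A. Section 5 proves the correction theorem. Section 6 gives the mechanism and the main theorem, with the analysis in Section B. Section C proves the extensions and is not needed for the main theorem.

## 2 Preliminaries

**Conventions.** Logarithms are natural, inequalities between vectors are entrywise, and $\tilde O$ hides powers of $\log(m/\varepsilon)$.

**Mechanism design model.** We use the model and normalization of [MWX26]. Bidder $k\in[n]$ has a type $t_k\in[0,1]^m$, quasi-linear utility, and a known valuation function $v_k:[0,1]^m\times\mathcal O\to[0,1]$. Valuations are *Lipschitz*:
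$$\mathrm{dist}_k(t,t'):=\sup_{o\in\mathcal O}|v_k(t,o)-v_k(t',o)|\le\|t-t'\|_1 .$$
The outcome space $\mathcal O$ is *downward-closed*: bidders can be removed from an outcome, which gives them value $0$ and leaves the other bidders' values unchanged. A prior $D=\times_kD_k$ has *independent items* if each $D_k$ is a product distribution on $[0,1]^m$.

A mechanism maps reports to a random outcome and random payments. Its revenue $\mathrm{Rev}(\mathcal M;D)$ is the expected total payment under truthful reports drawn from $D$.

**Incentive compatibility and individual rationality.** Suppose the other bidders report truthfully from $D_{-k}$. A mechanism is *ε-BIC over $D$* if no type of any bidder $k$ gains more than ε in expected utility by misreporting. It is *BIC* if this holds with $\varepsilon=0$. It is *individually rational* (IR) if every truthful type has nonnegative expected utility, and *ex-post IR* if a truthful bidder's utility is always nonnegative.

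**Distance between distributions.** For bidder $k$, the Wasserstein distance $d^W(Q,Q')$ is the minimum of $\mathbb E[\mathrm{dist}_k(t,t')]$ over couplings of $Q$ and $Q'$. It satisfies the triangle inequality. It is at most the total variation distance, because $\mathrm{dist}_k\le1$. Allowing only couplings that are products over items gives the distance $d^W_{\rm prod}\ge d^W$ of [MWX26].

### 2.1 Problem Statement

We have sample access to two priors $D$ and $D'$ with independent items. We can query a mechanism $\mathcal M'=(\mathcal A',p')$ that is IR and ε-BIC over $D'$ and has payments in $[0,1]$. Each query returns an independent draw of the outcome and payments at a profile of our choice.

We want a mechanism that is IR and BIC over $D$ and earns nearly $\mathrm{Rev}(\mathcal M';D')$. As in [DHKN17, COVZ19, MWX26], its samples are part of its private randomness. We assume $0<\varepsilon<1/4$, since for larger ε the mechanism that sells nothing suffices.

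## 3 Technical Background, Challenges, and Overview

### 3.1 Replica-Surrogate Matching: Background

Each bidder is offered $S$ surrogates, and her selection must be exactly uniform when her type is drawn from the prior. The classical method hides her among simulated *replicas* and matches all of them evenly to the surrogates. Uniformity then follows by symmetry.

### 3.2 Key Technical Barriers

Exponentially many replicas are needed, so [MWX26] build them by recombining the coordinates of a few samples. Symmetry forces the bidder's own coordinates into this pool, which gives her influence over her competitors. They therefore train prices on a second pool. They raise a flag when the first pool overdemands a surrogate, and a bidder's flag cancels the allocations of all other bidders. Bounding the probability of a flag requires estimating an effective support and conditioning the replicas on it.

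### 3.3 Overview: Key Ideas

**Correct the expected demand.** Let $q$ be the distribution of the bidder's purchase, averaged over her type *and over the training samples*, and let $\mu$ be uniform. The other bidders care only about this average. So it suffices to let her purchase with probability $1-4\varepsilon$, and otherwise to exclude her and draw a surrogate from
$$\frac{\mu-(1-4\varepsilon)q}{4\varepsilon}.$$
We do not know $q$. But this formula is affine in $q$, so an unbiased estimate works equally well, provided it never makes an entry negative.

**Apply the learning guarantee to the sample itself.** Adding a small constant to every empirical frequency gives $q\le(1+O(\varepsilon))\mu$ for *every* product prior. In particular, the bound holds for the product of the empirical marginals of any batch of samples, however unrepresentative. That prior resamples the batch with replacement. Resampling without replacement gives an unbiased estimate of $q$, and by the birthday bound it costs only another factor $1+O(\varepsilon)$.

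**Let the prices cancel.** For revenue, we compare the surrogate a type buys with a nearby surrogate given by a coupling. Under the learned prior both are uniform, so their prices cancel in expectation. This replaces the high-cardinality matchings and alternating paths of the earlier proof.

## 4 Additional Technical Preliminaries

We fix the following parameters.

| Parameter | Value | Role |
|---|---|---|
| $L$ | $\lceil m^2/\varepsilon^4\rceil$ | samples from $D'$ |
| $S$ | $L^m$ | surrogates per bidder |
| $\delta$ | $\varepsilon/\log(2S)$ | regularization |
| $K$ | $\lceil 2m/(\varepsilon\delta)\rceil$ | grid values per item |
| $\gamma$ | $\varepsilon/(mK)$ | smoothing |
| $N$ | $\lceil m/(\varepsilon\gamma^2)\rceil$ | training samples |
| $T$ | $\lceil m(N+1)^2/\varepsilon\rceil$ | correction samples |

Thus $K=\tilde O((m/\varepsilon)^2)$, $N=\tilde O((m/\varepsilon)^7)$, and $T=\tilde O((m/\varepsilon)^{15})$.

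Let $\mu$ be the uniform distribution on $[S]$. The *grid* is $\{0,\frac1K,\dots,\frac{K-1}K\}^m$, and $\bar t$ denotes $t$ rounded down to the grid.

### 4.1 Surrogates: Notation

Given a list of points in $[0,1]^m$, their *product empirical distribution* fills each coordinate independently, by copying it from a uniformly random point of the list.

For each bidder $k$, draw $L$ samples from $D'_k$ and let $\hat D'_k$ be their product empirical distribution. It is uniform over a list $s^k_1,\dots,s^k_S$ of *surrogates*, which may contain repetitions.

Fix a bidder $k$ and drop her index where possible. Run $\mathcal M'$ with report $s_j$ for her, and with the other reports drawn from $\hat D'_{-k}$. Let $V(t,j)$ be the expected value of the outcome to type $t$, and let $p(j)$ be her expected payment. Both lie in $[0,1]$, and $|V(t,j)-V(t',j)|\le\mathrm{dist}_k(t,t')$. In particular,
$$|V(t,j)-V(\bar t,j)|\le m/K\le\varepsilon\delta/2. \tag{1}$$
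Define the utility, the average payment, and the incentive error by
$$u(t,j):=V(t,j)-p(j),\qquad R:=\frac1S\sum_jp(j),\qquad \hat\varepsilon:=\max_{i,j\in[S],\ a\in\{0,1\}}\big(a\,u(s_i,j)-u(s_i,i)\big)\ge0 .$$

**Lemma 4.1** (Surrogates)**.** *Over the draw of the surrogates:*

*(a) $\mathbb E\big[\sum_kR_k\big]=\mathrm{Rev}(\mathcal M';D')$;*

*(b) $\mathbb E[\hat\varepsilon_k]\le7\varepsilon$ for each $k$;*

*(c) $\mathbb E[d^W(D'_k,\hat D'_k)]\le\varepsilon$ for each $k$.*

### 4.2 Entropy-Regularized Menus: Background

An *option* is a pair $(j,a)\in[S]\times\{0,1\}$. Under this option surrogate $s_j$ plays for the bidder. If $a=1$, she receives its outcome and makes its payment at a discount. If $a=0$, she does neither.

A *menu* consists of a discount $\beta\in[0,1]$ and prices $\alpha\in\mathbb R^S$ with $\min_j\alpha_j=0$. Option $(j,a)$ is worth $a\,w(t,j)$ to type $t$, where
$$w(t,j):=u(t,j)+\beta p(j)\in[-1,1].$$
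The menu offers each distribution $x$ over options for the fee $\phi(x):=\mathbb E_x[\alpha_j]-\delta H(x)$, where $H$ is entropy. Note that $0\le\delta H(x)\le\delta\log(2S)=\varepsilon$. Buying $x$ gives type $t$ the utility $U_t(x):=\mathbb E_x[a\,w(t,j)]-\phi(x)$. Define the softmax distribution
$$x_t(j,a):=\frac1{Z_t}\exp\Big(\frac{a\,w(t,j)-\alpha_j}{\delta}\Big),$$
where $Z_t$ is the normalizing constant.

**Lemma 4.2** (Best response)**.** *The distribution $x_t$ maximizes $U_t$. Moreover, $U_t(x_t)\ge0$ and $-\varepsilon\le\phi(x_t)\le1$.*

Prices *clear* a distribution $P$ on the grid if drawing $y\sim P$ and then $(j,a)\sim x_y$ gives $j\sim\mu$.

**Lemma 4.3** (Clearing prices)**.** *For any weights $w$, every distribution $P$ on the grid has unique clearing prices. They depend continuously on the weights of the grid types.*

### 4.3 Bernoulli Factories: Background

The numbers $V(t,j)$ and $p(j)$ are expectations over the randomness of $\mathcal M'$, so queries do not reveal them exactly. The next lemma lets us act as though they did.

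**Lemma 4.4** (after [KO94, PS22])**.** *Let $\Theta\subseteq[0,1]^d$ be compact, and let $f$ map $\Theta$ continuously to full-support distributions on a finite set. There is a procedure that, given $d$ coins with unknown biases $\theta\in\Theta$, halts almost surely and outputs an exact sample from $f(\theta)$.*

## 5 Exact Correction

Let $\kappa$ map $r$-tuples $z=(z_1,\dots,z_r)$ of points in $[0,1]^m$ to distributions on $[S]$. For a distribution $Q$ on $[0,1]^m$, write
$$q(Q):=\mathbb E_{z\sim Q^r}[\kappa(z)].$$

Given a *batch* $b=(b_1,\dots,b_T)$ of points, form a random tuple $z$ as follows. Independently for each item $\ell$, draw indices $i_1,\dots,i_r$ uniformly from $[T]$ *without replacement*, and copy coordinate $\ell$ of $b_{i_1},\dots,b_{i_r}$ into $z_1,\dots,z_r$. Let $\hat q(b)$ be the expectation of $\kappa(z)$ over these indices, and set
$$c(b):=\frac{\mu-(1-4\varepsilon)\,\hat q(b)}{4\varepsilon}.$$

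**Theorem 5.1** (Exact Correction)**.** *Suppose $T\ge mr^2/\varepsilon$ and $q(Q)\le e^{3\varepsilon}\mu$ for every product distribution $Q$. Then $c(b)$ is a full-support distribution for every batch $b$. Moreover, every product distribution $Q$ satisfies*
$$(1-4\varepsilon)\,q(Q)+4\varepsilon\,\mathbb E_{b\sim Q^T}[c(b)]=\mu .$$

*Proof.* Fix $b$ and let $Q_b$ be its product empirical distribution. If the indices are instead drawn with replacement, then $z\sim Q_b^r$. The probability that no item repeats an index is at least
$$1-m\tbinom r2/T\ge1-\varepsilon/2\ge e^{-\varepsilon},$$
and conditioning on this event gives sampling without replacement. Since $\kappa\ge0$,
$$\hat q(b)\le e^{\varepsilon}q(Q_b)\le e^{4\varepsilon}\mu .$$
As $(1-4\varepsilon)e^{4\varepsilon}<1$, the entries of $c(b)$ are positive. They sum to $1$.

Now let $b\sim Q^T$ for a product distribution $Q$. For any fixed indices without repetition, the entries of $z$ are distinct entries of $b$, so $z\sim Q^r$. Hence $\mathbb E[\hat q(b)]=q(Q)$, which gives the identity. ∎

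## 6 Independent Items: Polynomial Sample Complexity

### 6.1 Training the Menu

Fix the surrogates of all bidders. Each bidder's menu clears a smoothed estimate of her prior.

> **Algorithm 1: Train, for bidder $k$**
>
> **Input:** points $z=(z_1,\dots,z_N)$ in $[0,1]^m$.
>
> 1. For each item $\ell$ and grid value $g$, let $h_\ell(g)$ be the fraction of $\bar z_1,\dots,\bar z_N$ whose coordinate $\ell$ equals $g$. Set $P_\ell(g):=\dfrac{h_\ell(g)+\gamma}{1+K\gamma}$ and $P:=\times_\ell P_\ell$.
> 2. Set $\Delta:=d^W(P,\hat D'_k)$ and $\beta:=\min\{1,\sqrt{\varepsilon+2\Delta}\}$.
> 3. Return the menu with discount $\beta$ and the prices that clear $P$.

Step 2 compares two explicit finite distributions, so it needs no knowledge of $D$ or $D'$.

**Lemma 6.1** (Domination)**.** *Let $Q$ be any product distribution on $[0,1]^m$, and train on $z\sim Q^N$. Let $\bar Q$ be the distribution of $\bar t$ for $t\sim Q$, and let $\rho:=\max_y\bar Q(y)/P(y)\ge1$. Then $\mathbb E[\rho]\le e^{2\varepsilon}$, and for every $z$,*
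$$\mathbb E_{t\sim Q}[x_t]\le e^{\varepsilon}\rho\;\mathbb E_{y\sim P}[x_y]. \tag{2}$$

Let $\kappa(t,z_1,\dots,z_N)$ be the distribution of $j$ under $x_t$ in the menu Train$(z)$. Sum (2) over $a$, use that the prices clear $P$, and average over $z$. This gives $q(Q)\le e^{3\varepsilon}\mu$ for every product distribution $Q$. So Theorem 5.1 applies with $r=N+1$. From now on, $c(b)$ refers to this $\kappa$.

### 6.2 Main Algorithm

> **Algorithm 2: The mechanism $\mathcal M$**
>
> **Input:** reports $t_1,\dots,t_n$.
>
> **Phase 1.** Draw the surrogates. Then, independently for each bidder $k$, do one of the following.
>
> - *Purchase, with probability $1-4\varepsilon$.* Draw $z\sim D_k^N$ and form the menu Train$(z)$, with discount $\beta_k$. Draw $(j_k,a_k)\sim x_{t_k}$ and charge the fee $\phi(x_{t_k})$.
> - *Correction, with probability $4\varepsilon$.* Draw $b\sim D_k^T$ and $j_k\sim c(b)$. Set $a_k:=0$ and charge nothing.
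>
> **Phase 2.** Query $\mathcal M'$ on $(s^1_{j_1},\dots,s^n_{j_n})$. Remove the bidders with $a_k=0$ from the outcome. Charge every other bidder $1-\beta_k$ times her surrogate's payment.

The following three lemmas, together with Lemma 6.1, are proved in Section B.

**Lemma 6.2** (BIC and IR)**.** *The mechanism $\mathcal M$ is BIC and IR over $D$.*

**Lemma 6.3** (Revenue)**.** *Under truthful reports from $D$, bidder $k$'s expected payment is at least*
$$\mathbb E\big[R_k-\hat\varepsilon_k/\sqrt\varepsilon\big]-\sqrt{8\,d^W(D_k,D'_k)}-O(\sqrt\varepsilon).$$

**Lemma 6.4** (Query access)**.** *Given the samples and reports, queries to $\mathcal M'$ suffice to draw each $(j_k,a_k)$ from exactly the stated distribution, and to charge a random fee with exactly the stated mean.*

### 6.3 Main Result

**Theorem 6.5** (Polynomial Sample Complexity; cf. [MWX26, Theorem 6.1])**.** *Let $D$ and $D'$ have independent items, let valuations be Lipschitz, and let $\mathcal M'$ be IR and ε-BIC over $D'$ with payments in $[0,1]$. Using query access to $\mathcal M'$, $O(m^2/\varepsilon^4)$ samples from $D'$, and $\tilde O((m/\varepsilon)^{15})$ samples from $D$, one can run a mechanism $\mathcal M$ that is IR and exactly BIC over $D$ and satisfies*
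$$\mathrm{Rev}(\mathcal M;D)\ge\mathrm{Rev}(\mathcal M';D')-O(n\sqrt\varepsilon)-\sum_{k\in[n]}\sqrt{8\,d^W(D_k,D'_k)} .$$
*Every bidder who is served gets her allocation and her discounted Phase 2 payment from one fresh run of $\mathcal M'$ on the selected surrogates.*

*Proof.* Run Algorithm 2 by means of Lemma 6.4, which changes no expected utility or payment. It uses $L$ samples from $D'$. It uses at most $T$ samples from $D$, since $N\le T$ and one sample from $D$ supplies an independent sample from every $D_k$. Lemma 6.2 gives BIC and IR. For revenue, sum Lemma 6.3 over the bidders and apply Lemma 4.1(a) and (b). The last claim is the definition of Phase 2. ∎

**Remark 6.6** (The constant on the distance term)**.** In [MWX26] the last term is printed as $\sum_k\sqrt{d_k}$, where $d_k=d^W_{\rm prod}(D_k,D'_k)$. The proof there loses $\beta_k+2d_k/\beta_k\ge\sqrt{8d_k}$ for bidder $k$, so Theorem 6.5 is at least as strong as what that proof establishes.

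The coefficient cannot be $1$. Take one bidder and one item, let $D'$ be the point mass at $1$, and let $\mathcal M'$ post the price $1$. Let $D$ satisfy $\Pr[t\ge\tau]=1/(2\tau)$ for $\tau\in[\frac12,1]$. A posted price is optimal for a single bidder [Mye81], so every BIC and IR mechanism for $D$ loses at least $1/2$. However, $d_1=1-\mathbb E[t]=(1-\log2)/2$, so $\sqrt{d_1}<0.4$, and ε may be arbitrarily small. See [HN25] for more on this square-root dependence.

### 6.4 Extensions: Unbounded Payments and an Ex-Post IR Output

The next theorem recovers [MWX26, Theorems 6.3 and 6.4], whose proofs also use that interim payments lie in $[0,1]$. For an IR mechanism with nonnegative payments this is automatic.

**Theorem 6.7.** *Suppose only that the interim payments of $\mathcal M'$ over $D'$ lie in $[0,1]$. Then the sample, incentive, and revenue guarantees of Theorem 6.5 still hold, together with either one of the following:*

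*(i) the allocation comes from one fresh run of $\mathcal A'$ on the selected surrogates;*

*(ii) $\mathcal M$ is ex-post IR and makes $LS^n$ queries.*

## A Analysis: Technical Preliminaries

We use the standard maximal form of Hoeffding's inequality [BLM13, Chapter 2]. If each of $X_1,\dots,X_M$ is an average of $L$ independent $[-1,1]$-valued variables, then $\mathbb E\max_i|X_i-\mathbb EX_i|\le\sqrt{2\log(2M)/L}$. The $X_i$ need not be independent of one another. For $M=S^2$ we have $\log(2M)\le3m\sqrt L$ and $m/\sqrt L\le\varepsilon^2$, so
$$\mathbb E\max_i|X_i-\mathbb EX_i|\le3\varepsilon. \tag{3}$$

*Proof of Lemma 4.1.* (a) For any fixed indices, the profile $(s^1_{j_1},\dots,s^n_{j_n})$ has distribution $D'$. Average over the indices.

(b) Condition on bidder $k$'s surrogates. Let $f_{ij}(t_{-k})\in[-1,1]$ be the expected utility in $\mathcal M'$ of type $s_i$ when she reports $s_j$ against $t_{-k}$. Let $u^\circ_{ij}$ be its mean under $D'_{-k}$. Since $\mathcal M'$ is IR and ε-BIC, $a\,u^\circ_{ij}-u^\circ_{ii}\le\varepsilon$ for $a\in\{0,1\}$. Therefore
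$$\hat\varepsilon\le\varepsilon+2\max_{i,j}|u(s_i,j)-u^\circ_{ij}| .$$
Write the other bidders' samples as an array with $L$ rows and one column for each bidder-item pair. Shuffle each column independently, and let $X_{ij}$ be the average of $f_{ij}$ over the resulting rows. These rows are still independent draws from $D'_{-k}$, so (3) gives $\mathbb E\max_{i,j}|X_{ij}-u^\circ_{ij}|\le3\varepsilon$.

Given the samples, each shuffled row has distribution $\hat D'_{-k}$, so $u(s_i,j)=\mathbb E[X_{ij}\mid\text{samples}]$. Jensen's inequality now gives $\mathbb E\max_{i,j}|u(s_i,j)-u^\circ_{ij}|\le3\varepsilon$.

(c) Let $F_\ell$ and $\hat F_\ell$ be the distribution functions of item $\ell$ under $D'_k$ and $\hat D'_k$. Coupling each item by quantiles gives $d^W(D'_k,\hat D'_k)\le\sum_\ell\int_0^1|F_\ell-\hat F_\ell|$. Each $\hat F_\ell(\tau)$ has mean $F_\ell(\tau)$ and variance at most $1/L$, so the expectation is at most $m/\sqrt L\le\varepsilon$. ∎

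*Proof of Lemma 4.2.* Expanding the Kullback–Leibler divergence gives
$$U_t(x)=\delta\log Z_t-\delta\,\mathrm{KL}(x\,\|\,x_t),$$
so $x_t$ is the maximizer. An option $(j,0)$ with $\alpha_j=0$ contributes $1$ to $Z_t$, so $U_t(x_t)\ge0$. This implies $\phi(x_t)\le\mathbb E_{x_t}[a\,w(t,j)]\le1$. Finally, $\phi\ge-\varepsilon$ because $\alpha\ge0$ and $\delta H\le\varepsilon$. ∎

*Proof of Lemma 4.3.* Adding a constant to all prices changes no $x_y$. So we may work on the hyperplane $\sum_j\alpha_j=0$ and subtract the minimum price at the end.

Let $\Phi(\alpha):=\delta\,\mathbb E_{y\sim P}[\log Z_y]$. Then $-\partial\Phi/\partial\alpha_j$ is the probability that $j$ is chosen. Hence the clearing prices are exactly the critical points of $\Phi$ on the hyperplane.

On the hyperplane, $\Phi(\alpha)\ge\max_j(-\alpha_j)$ tends to infinity with $\|\alpha\|$. The second derivative of $\Phi$ in a nonconstant direction $\sigma$ is $\delta^{-1}\mathbb E_y[\mathrm{Var}_{x_y}(\sigma_j)]>0$. So there is exactly one critical point, and the implicit function theorem shows that it is continuous in the weights. ∎

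*Proof of Lemma 4.4.* Set $f_1:=f$, and suppose $f_i$ is continuous and has full support on $\Theta$. Flip every coin $\tau_i$ times, and let $\hat\theta$ be a point of $\Theta$ nearest to the vector of observed frequencies. Then $g_i(\theta):=\mathbb E[f_i(\hat\theta)]$ is a polynomial in $\theta$.

By Chebyshev's inequality and uniform continuity, $g_i\to f_i$ uniformly on $\Theta$ as $\tau_i\to\infty$. The entries of $f_i$ are bounded away from $0$, so we can fix $\tau_i$ with $g_i<2f_i$ on $\Theta$. Then $f_{i+1}:=2f_i-g_i$ is again a continuous map to full-support distributions.

Unrolling $f_i=\frac12(g_i+f_{i+1})$ gives $f=\sum_{i\ge1}2^{-i}g_i$. The procedure picks $i$ with probability $2^{-i}$, flips every coin $\tau_i$ times, and samples from $f_i(\hat\theta)$. ∎

## B Analysis: Main Result

### B.1 Proof of Domination

*Proof of Lemma 6.1.* Let $\eta_\ell:=\|\bar Q_\ell-h_\ell\|_2$. Then $\mathbb E[\eta_\ell^2]=\sum_g\mathrm{Var}(h_\ell(g))\le1/N$. For every grid value $g$,
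$$\bar Q_\ell(g)\le h_\ell(g)+\eta_\ell\le(h_\ell(g)+\gamma)\max\Big\{1,\frac{\eta_\ell}\gamma\Big\}\le(1+K\gamma)\Big(1+\frac{\eta_\ell^2}{\gamma^2}\Big)P_\ell(g).$$
Multiply over the items. The $\eta_\ell$ are independent because $Q$ is a product distribution, and both $K\gamma$ and $1/(N\gamma^2)$ are at most $\varepsilon/m$. Hence $\mathbb E[\rho]\le(1+\varepsilon/m)^{2m}\le e^{2\varepsilon}$.

By (1), replacing $t$ with $\bar t$ changes each numerator of the softmax, and so also its denominator, by a factor of at most $e^{\varepsilon/2}$. Thus $x_t\le e^\varepsilon x_{\bar t}$. Averaging over $t\sim Q$ and using $\bar Q\le\rho P$ gives (2). ∎

### B.2 Proof of BIC and IR

*Proof of Lemma 6.2.* Condition on the surrogates. If bidder $k'$ is truthful, her report and her training samples are $N+1$ independent draws from $D_{k'}$. By Theorem 5.1, her index $j_{k'}$ has distribution
$$(1-4\varepsilon)\,q(D_{k'})+4\varepsilon\,\mathbb E[c(b)]=\mu .$$
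Different bidders' selections are independent. So whatever bidder $k$ reports, and whatever happens in her own selection, the other surrogates have distribution exactly $\hat D'_{-k}$.

In Phase 2, option $(j,a)$ therefore gives type $t$ expected utility exactly $a\,w(t,j)$. Her overall expected utility from reporting $t'$ is
$$(1-4\varepsilon)\,\mathbb E_z[U_t(x_{t'})].$$
The menu does not depend on $t'$. By Lemma 4.2, this utility is maximized at $t'=t$, where it is nonnegative. ∎

### B.3 Proof of Revenue Approximation

*Proof of Lemma 6.3.* Fix bidder $k$, the surrogates, and her training samples $z$. By Section B.2, her expected Phase 2 payment under option $(j,a)$ is $\pi(j,a):=(1-\beta)\,a\,p(j)\in[0,1]$.

**Step 1: Revenue under $P$.** Couple $y\sim P$ with $i\sim\mu$ so that $\mathbb E[\mathrm{dist}_k(y,s_i)]=\Delta$, and draw $(j,a)\sim x_y$. Type $y$ weakly prefers $x_y$ to buying option $(i,1)$ with certainty. Since $\delta H\le\varepsilon$,
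$$\mathbb E[a\,w(y,j)-\alpha_j]+\varepsilon\ge\mathbb E[w(y,i)-\alpha_i].$$
Both $i$ and $j$ are uniform, so the prices cancel. Next, the definition of $\hat\varepsilon$ gives $a\,u(y,j)\le u(y,i)+\hat\varepsilon+2\,\mathrm{dist}_k(y,s_i)$, and so
$$\mathbb E[a\,u(y,j)]\le\mathbb E[u(y,i)]+\hat\varepsilon+2\Delta .$$
Subtract the second display from the first. Since $w-u=\beta p$,
$$\beta\,\mathbb E[a\,p(j)]\ge\beta R-(\varepsilon+2\Delta)-\hat\varepsilon .$$
If $\beta<1$, then $\beta=\sqrt{\varepsilon+2\Delta}\ge\sqrt\varepsilon$. Dividing by $\beta$ and using $\pi(j,a)\ge a\,p(j)-\beta$ gives
$$\mathbb E[\pi(j,a)]\ge R-\hat\varepsilon/\sqrt\varepsilon-2\sqrt{\varepsilon+2\Delta}. \tag{4}$$
If $\beta=1$, the right side is negative, so (4) still holds.

**Step 2: Revenue under $D_k$.** Apply (2), with $Q=D_k$, to the function $1-\pi\in[0,1]$. This shows that drawing the type from $D_k$ instead of $P$ lowers $\mathbb E[\pi]$ by at most $e^\varepsilon\rho-1$. The fee is at least $-\varepsilon$. Since $R\le1$, the correction branch lowers our bound by at most $4\varepsilon$. The expected payment is therefore at least the expectation of
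$$R-\hat\varepsilon/\sqrt\varepsilon-2\sqrt{\varepsilon+2\Delta}-(e^\varepsilon\rho-1)-5\varepsilon. \tag{5}$$

**Step 3: Taking expectations.** Since $\bar D_k\le\rho P$, the total variation distance between $P$ and $\bar D_k$ is at most $\rho-1$. The triangle inequality along $P,\bar D_k,D_k,D'_k,\hat D'_k$ gives
$$\Delta\le(\rho-1)+m/K+d^W(D_k,D'_k)+d^W(D'_k,\hat D'_k).$$
By Lemmas 6.1 and 4.1(c), $\mathbb E[\rho]=1+O(\varepsilon)$ and $\mathbb E[\Delta]\le d^W(D_k,D'_k)+O(\varepsilon)$. By concavity of the square root,
$$\mathbb E\big[2\sqrt{\varepsilon+2\Delta}\big]\le\sqrt{8\,d^W(D_k,D'_k)}+O(\sqrt\varepsilon).$$
Substituting into (5) proves the lemma. ∎

### B.4 Implementation with Query Access

*Proof of Lemma 6.4.* Fix bidder $k$, her report, and all samples. Let $F$ be the finite set consisting of the grid, the report, and, in the correction branch, the support of $Q_b$. Her selection depends on $\mathcal M'$ only through the vector
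$$\theta:=\big(V(t,j),\,p(j)\big)_{t\in F,\ j\in[S]} .$$
We can flip a coin whose bias is any given entry of $\theta$. To do so, draw the other reports from $\hat D'_{-k}$, query $\mathcal M'$ with report $s_j$, and return heads with probability equal to the observed value or payment. This uses no new samples from $D$ or $D'$.

Let $\Theta$ be the compact set of vectors with entries in $[0,1]$ that satisfy (1) for all $t\in F$ and $j\in[S]$. Lemmas 4.2 and 4.3 hold throughout $\Theta$. So does the positivity of $c(b)$, because its proof applies Lemma 6.1 only to $Q_b$, and hence uses (1) only on $F$. The discounts do not depend on $\theta$. By Lemma 4.3, then, $x_{t_k}$ and $c(b)$ are continuous on $\Theta$, and they have full support. Lemma 4.4 samples them exactly.

For the fee, charge $\pm2$ with probabilities $\frac12\pm\frac14\phi(x_{t_k})$. These probabilities are continuous in $\theta$ and positive by Lemma 4.2, so Lemma 4.4 applies again. The mean charge is $\phi(x_{t_k})$. All coin flips use fresh randomness, so the bidders' selections remain independent. ∎

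## C Extension: Unbounded Payments and an Ex-Post IR Output

*Proof of Theorem 6.7.* After drawing the surrogates, query $\mathcal A'$ exactly $L$ times at each of the $S^n$ index profiles. Let $\hat{\mathcal A}$ return a uniformly random stored answer for the given profile.

Fix a bidder. Her values $\hat V(t,j)$ under $\hat{\mathcal A}$ are known exactly. Given the surrogates, each is an average of $L$ independent $[0,1]$-valued variables with mean $V(t,j)$. By (3), $\zeta:=\max_{i,j}|\hat V(s_i,j)-V(s_i,j)|$ has mean at most $3\varepsilon$.

Write $\Gamma(V,p):=R-\hat\varepsilon/\sqrt\varepsilon$, viewed as a function of the values and payments. Choose $\hat p\in[0,1]^S$ to maximize $\Gamma(\hat V,\cdot)$. One candidate is $p^\circ$, where $p^\circ(j)$ is the interim payment of $s_j$ in $\mathcal M'$ against $D'_{-k}$. Exchanging $V$ and $\hat V$ changes $\Gamma$ by at most $2\zeta/\sqrt\varepsilon$, so
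$$\min\{\Gamma(V,\hat p),\,\Gamma(\hat V,\hat p)\}\ge\Gamma(V,p^\circ)-4\zeta/\sqrt\varepsilon .$$
The mechanism that runs $\mathcal A'$ and charges interim payments satisfies the assumptions of Section 2.1 and has the same revenue as $\mathcal M'$. Lemma 4.1, applied to it, gives
$$\mathbb E\Big[\sum_k\Gamma(V_k,p_k^\circ)\Big]\ge\mathrm{Rev}(\mathcal M';D')-7n\sqrt\varepsilon .$$

The proofs in Section B apply to any mechanism on surrogate indices that has payments in $[0,1]$ and is chosen independently of the bidders' types and the samples from $D$. One simply conditions on that mechanism along with the surrogates. So Algorithm 2 has the claimed guarantees when run with either $(\mathcal A',\hat p)$ or $(\hat{\mathcal A},\hat p)$. The first choice proves (i).

With the second choice all weights are known, so no further queries are needed. In the purchase branch, given the menu and a report $t$, we can compute the reported expected value and the expected payment:
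$$A:=\mathbb E_{x_t}[a\,\hat V(t,j)],\qquad B:=\phi(x_t)+(1-\beta)\,\mathbb E_{x_t}[a\,\hat p(j)].$$
Lemma 4.2 gives $B\le A$. We now apply the standard rescaling of payments, as in [MWX26, Section 5.5]. Replace both charges by $(B/A)\,v_k(t,o)$, where $o$ is the final outcome. If $A=0$, charge $B\le0$ instead.

For every report the expected charge is still $B$, so incentives and revenue are unchanged. A truthful bidder never pays more than her realized value, which proves (ii). ∎
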